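# Group testing and local search: closing the gap by design

Claude

*Autonomous unpublished manuscript*

## Abstract

In group testing we look for $k$ defective items among $p$ using pooled tests. Identifying all but $o(k)$ of them takes $(1+o(1))k\log_2(p/k)$ tests. Iliopoulos and Zadik proposed to decode by local search: keep $k$ candidates, and swap them one at a time so as to explain more positive tests. For Bernoulli tests, this is now known to fall short of the information-theoretic threshold.

The tests, however, are ours to choose. We ask how many tests the same decoder needs under the best non-adaptive design, and we prove that it needs asymptotically no more than exhaustive search. For $k\to\infty$ with $k=o(p)$, and any $\epsilon,\delta>0$, we construct a design with at most $(1+\epsilon)k\log_2(p/k)$ tests that has the following properties with high probability.

1. There are no bad local minima. Every candidate set with more than $\delta k$ errors admits a swap that explains $\Omega(\log(p/k))$ more tests.
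2. There is no overlap gap. The least possible number of unexplained tests strictly decreases with the overlap, up to overlap $(1-\delta)k$.
3. If $k\le p^{1-\Omega(1)}$, then Glauber dynamics at a low constant temperature reaches a set with at most $\delta k$ errors in $O(k^2p)$ expected steps, from any start.

## 1 Introduction

Group testing goes back to Dorfman [5]. An unknown set $\sigma^*$ of $k$ *defective* items lies in a population of size $p$. A test is a set of items, and it is positive exactly when it meets $\sigma^*$. We study *non-adaptive* designs, in which all $n$ tests are fixed in advance, and we allow the decoder some mistakes.

**Definition 1.1.** An estimate $\hat\sigma$ achieves *$(1-\gamma)$-approximate recovery* if $|\hat\sigma\setminus\sigma^*|\le\gamma k$ and $|\sigma^*\setminus\hat\sigma|\le\gamma k$.

Put $n^*=k\log_2(p/k)$ and call $n^*/n$ the *rate*. We write a.a.s. for "with probability tending to one as $p\to\infty$". The statistical limits are known.

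**Theorem 1.2** ([14, 15], as stated in [7])**.** *Let $k\to\infty$ with $k=o(p)$, and fix $\gamma,\eta\in(0,1)$.*

*(a) With $(1+\eta)n^*$ tests, $(1-\gamma)$-approximate recovery is possible a.a.s.*

*(b) No design and estimator achieve it a.a.s. with fewer than $(1-\eta)(1-\gamma)n^*$ tests.*

Iliopoulos and Zadik [7] asked whether local search can reach rate 1. Their decoder first discards every item that appears in a negative test. It then holds $k$ of the remaining items and tries, by single swaps, to minimize the number of positive tests containing none of them. A local minimum is *bad* if it misses a non-negligible fraction of $\sigma^*$.

They analyzed the Bernoulli design, in which each item joins each test independently. They gave a sufficient condition for the absence of bad local minima, and reported that it holds below rate $0.5468$ for sets of size $1.01k$. Up to rate 1 they gave first moment evidence against the Overlap Gap Property (OGP), and simulations in which Glauber dynamics succeeds.

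Later work pointed the other way. For $k=\lfloor p^\alpha\rfloor$ with $\alpha$ small, Lovig and Zadik [12] showed that the Bernoulli landscape does have an overlap gap at rates above roughly $0.678$. Low-temperature local chains then need superpolynomial time from a worst-case start. Coja-Oghlan et al. [4] proved low-degree lower bounds for a related detection problem, under both the Bernoulli and the constant-column design.

The best landscape guarantee we know of under any design holds below rate $\ln2\approx0.693$, and for a trivial reason. At those rates the near-constant column weight design leaves only $(1+o(1))k$ items undiscarded [1, 9, 13], so every state is good. Rate 1 is attainable in polynomial time with the spatially coupled design of Coja-Oghlan et al. [3], but by a dedicated decoder that follows the geometry of the design. This suggests fixing the decoder and optimizing the tests.

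> *What is the largest rate at which some non-adaptive design has no bad local minima?*

We show that the answer is 1. The objective, the state space and the moves are exactly those of [7], and the decoder makes no use of how the design was built.

In other planted problems, landscapes have been improved by changing the optimization problem, for instance by over-parametrization in planted clique [6]. Here only the measurements change. Expander codes [17] are an early example of measurements designed for a local decoder, although there the search starts close to the truth and capacity is not attained.

Our construction borrows two ideas. Encoding an item digit by digit is familiar from concatenated designs [10] and coded compressed sensing [2]. Making a sequence of small improving moves simulate a large move is the method behind hardness reductions for local search [8, 16]. Unlike those reductions, we have no weights, we can afford only a small fraction of extra tests, and we must commit to the construction before the defective set is drawn.

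## 2 Contributions

We describe the results informally here. Appendix B has the precise statements.

### 2.1 Absence of bad local minima

**Theorem 2.1** (Informal Statement)**.** *Let $k\to\infty$ with $k=o(p)$. For every rate below 1 and every $\delta>0$, there is a design for which a.a.s. every state with more than $\delta k$ non-defective items can be improved by $\Omega(\log(p/k))$ tests in a single swap.*

Local search therefore succeeds from every start, whichever improving swaps it picks. If it always picks the best one, it reaches a good state in $O(k)$ swaps. This is the right order, since a start disjoint from $\sigma^*$ needs $(1-\delta)k$ swaps.

**Remark 2.1.** By searching over smaller sets, we also match the bound $(1-\gamma)n^*$ of Theorem 1.2(b) for every fixed $\gamma$. So local search is optimal at every level of approximate recovery.

### 2.2 Absence of the Overlap Gap Property

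Let $\phi(\ell)$ be the least number of unexplained positive tests over the states with exactly $\ell$ defective items. The first moment calculation of [7] predicted that $\phi$ decreases, with slope of order $\log(p/k)$, at all rates below 1. By [12] this fails for Bernoulli tests. It holds for our design.

**Corollary 2.2** (Informal Statement)**.** *A.a.s., $\phi(\ell+1)\le\phi(\ell)-\Omega(\log(p/k))$ for all $\ell<(1-\delta)k$.*

### 2.3 Glauber dynamics

The improving swaps gain enough to survive thermal noise.

**Corollary 2.3** (Informal Statement)**.** *If $k\le p^{1-\Omega(1)}$, then Glauber dynamics at any sufficiently low constant temperature reaches a good state in $O(k^2p)$ expected steps, from any start. Over longer runs it spends almost all of its time at good states.*

### 2.4 The design in brief

We divide the population into *blocks*, each containing a large constant number of defective items on average. Inside a block, an item is essentially a word with $J$ symbols. The $j$-th symbols are tested by a near-optimal code in a set of tests called *layer $j$*. This makes decoding layer by layer easy, but it does not handle single swaps. Repairing a layer may require changing every item in the block at once.

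We therefore turn a vanishing fraction of the population into *drafts*. These are near-copies of ordinary items that serve as stepping stones. A draft may *propose* a complete solution for one layer, and it then explains that whole layer by itself. The other items can now change their symbols in that layer at no loss, and a few extra tests reward them for adopting the proposal. Once they all have, withdrawing the proposal is an improvement.

A second obstacle is that a block may hold too many items and have no unexplained test, while other blocks hold too few. We add *spare roles*, which reward a surplus item for erasing its word one layer at a time. These rewards must come from positive tests, and a defective item that makes them positive could collect all of them at once. So we make them positive using *helper* items, which lie in so few tests that they are not worth holding while any typical block is short of items.

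**Remark 2.2.** The constants are very large, and the design is not meant for practice. We do not address exact recovery. We also leave open whether the standard spatially coupled design has bad local minima.

## A Organization of the appendices

Appendix B states the results and Appendix C defines the design. The main theorem is proved in Appendix D, apart from two probabilistic lemmas that are proved in Appendix E. Appendix F derives the corollaries.

## B Formal statement of results

### B.1 The model

The defective set $\sigma^*$ is a uniformly random $k$-subset of $[p]$. We let $p\to\infty$ with $k\to\infty$ and $k=o(p)$, and we write $L=\log_2(p/k)$.

An item is *potentially defective* if it lies in no negative test. Let $\Omega_{k'}$ be the family of sets of $k'$ potentially defective items. Two such sets are *neighbors* if they differ by one swap. A set $\sigma$ *explains* a positive test if it meets it, and $P(\sigma)$ is the number of tests that $\sigma$ explains. A *local minimum* is a state none of whose neighbors has larger $P$.

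### B.2 Absence of bad local minima

**Theorem B.1.** *Fix $\gamma\in[0,1)$ and $\epsilon,\delta\in(0,1)$. There is a constant $c\in(0,1-\gamma)$ and, for all large $p$, a non-adaptive design with*
$$n\le(1+\epsilon)(1-\gamma)\,kL$$
*tests, such that the following holds a.a.s. For every $k'$ with $|k'-(1-\gamma)k|\le ck$, every $\sigma\in\Omega_{k'}$ with $|\sigma\setminus\sigma^*|>\delta k$ has a neighbor $\tau$ with*
$$P(\tau)\ge P(\sigma)+cL .$$

**Corollary B.2.** *(a) There are designs with $(1+o(1))n^*$ tests for which a.a.s. every local minimum in $\Omega_k$ achieves $(1-o(1))$-approximate recovery.*

*(b) For all $\gamma,\eta\in(0,1)$, there are designs with at most $(1+\eta)(1-\gamma)n^*$ tests, and a size $k'$, for which a.a.s. every local minimum in $\Omega_{k'}$ achieves $(1-\gamma)$-approximate recovery.*

### B.3 Overlaps and Glauber dynamics

Here we use the design of Theorem B.1 with $\gamma=0$, and we take $k'=k$. We set $\phi(\ell)=\infty$ if no state has overlap $\ell$.

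**Corollary B.3.** *A.a.s., $\phi(\ell+1)\le\phi(\ell)-cL$ for every integer $0\le\ell<(1-\delta)k$.*

Glauber dynamics at inverse temperature $\beta$ picks a uniformly random neighbor $\tau$ of the current state $\sigma$. It moves there with probability $e^{\beta P(\tau)}/(e^{\beta P(\tau)}+e^{\beta P(\sigma)})$.

**Corollary B.4.** *Suppose $k\le p^\alpha$ for a constant $\alpha<1$. A.a.s., for every $\beta\ge 8/(c(1-\alpha))$, every initial state $\sigma_0\in\Omega_k$ and every $N$, the chain $(\sigma_s)$ satisfies*
$$\mathbb E\,\big|\{0\le s<N:\ |\sigma_s\setminus\sigma^*|>\delta k\}\big|\ \le\ \frac{12}{c}\,k^2p\,\Big\lceil \frac N{p^4}\Big\rceil .$$
*In particular, if $N/(k^2p)\to\infty$, then the state at a uniformly random time below $N$ achieves $(1-\delta)$-approximate recovery a.a.s.*

## C The test design

### C.1 Parameters and codes

Let $\xi=\epsilon/10$, and let $h$ be an integer that is large in terms of $\epsilon$ and $\delta$. Define the constants
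$$Q=4h^3,\qquad G=h^4,\qquad K=h^6,\qquad \Lambda=h^{10},\qquad Z=2^{(K+2)\Lambda^3}.$$
Then fix an integer $J\ge4h$ with
$$J\Lambda^2\ \ge\ 1+2h\Lambda^3+(K+Q)(3h\Lambda+4KZ)+KZ. \tag{1}$$
The remaining parameters are all of order $L$:
$$w=\Big\lfloor\frac{L}{(J+K+1)\Lambda^3}\Big\rfloor,\quad \rho=\Lambda^2w,\quad b=\Lambda^3w,\quad m=K+\lceil(1+\xi)hb\rceil,\quad \theta=\frac{Jb}{2h^2}.$$
Note that $L=(J+K+1)b+O(1)$ and $Jb\le L$. We always assume that $p$ is large, so that for instance $m\le2hb$.

A *symbol* is a pair $(u,s)\in\Sigma:=[K]\times[2^b]$, and $u$ is its *label*. Given a map $C$ from symbols to subsets of $[m]$, write $C(A)=\bigcup_{a\in A}C(a)$. Call a set $A^*\subseteq\Sigma$ *isolated* if
$$|C(A)\,\triangle\,C(A^*)|\ge b/h\qquad\text{for all }A\subseteq\Sigma\text{ with }A\ne A^*,\ |A|\le|A^*|.$$

**Lemma C.1.** *There is a map $C$ with the following properties.*

*(a) $C(u,s)\cap[K]=\{u\}$ for every symbol $(u,s)$.*

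*(b) For every $I\subseteq[K]$ with $1\le|I|\le h$, if the $s_u\in[2^b]$ are independent and uniform, then $\{(u,s_u):u\in I\}$ is isolated with probability $1-o(1)$.*

The proof is in Appendix E. We fix such a map, and two simpler codes.

**Messages.** A *message* is either $0$ or a pair $(j,a)\in[J]\times\Sigma$. We assign to each message $d$ a set $E(d)\subseteq[4Zw]$ of size $4w$, so that
$$|E(d)\setminus E(d')|\ge2w\qquad\text{whenever }d\ne d'. \tag{2}$$
To do so, greedily pick strings in $[Z]^{4w}$ at pairwise Hamming distance at least $2w$, and view each as a subset of $[4w]\times[Z]$. Each pick excludes at most $2^{4w}Z^{2w}$ strings. We obtain at least $(Z/4)^{2w}\ge2^{2b}$ sets, which exceeds the number $1+JK2^b$ of messages.

**Serial numbers.** Let
$$T=\Big\lfloor\frac{(1-\xi)h\,p}{kK2^{Jb}}\Big\rfloor=\Theta\big(2^{(K+1)b}\big).$$
Since $T\le Z^w\le\binom{Zw}{w}$, we can choose distinct sets $F(1),\dots,F(T)\subseteq[Zw]$ of size $w$.

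### C.2 A block

A block has $K+Q$ *roles*: the labels in $[K]$, and $Q$ *spare roles*. Its tests form the following disjoint sets. A set of $x$ tests is identified with $[x]$.

| Set of tests | One for each | Size |
|---|---|---|
| layer $j$ | $j\in[J]$ | $m$ |
| seat of $v$ | role $v$ | $4J\rho$ for a label, $2J\rho$ for a spare role |
| counter of $v$ | role $v$ | $J\rho$ |
| meter of $v$ | role $v$ | $3h\Lambda w$ |
| channel $[v,u]$ | role $v$ and label $u$ | $4Zw$ |
| register of $u$ | label $u$ | $Zw$ |

Role $v$ *owns* its seat, its counter, its meter and all the channels $[v,\cdot]$. By (1),
$$m+\#\{\text{meter, channel and register tests of the block}\}\ \le\ J\rho-w. \tag{3}$$
So a spare role owns at most $4J\rho$ tests, and the number of tests in a block is at most
$$Jm+6(K+Q)J\rho\ \le\ (1+2\xi)hJb\ \le\ Q\theta. \tag{4}$$

A block has two kinds of items, and they take part only in tests of that block.

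**Drafts.** There is one draft for each choice of the following data.

- A *role* $v$.
- A *word* $(a_1,\dots,a_J)$, in which each $a_j$ is a symbol or is blank.
- Either no proposal, or one *proposal* $(j,A)$. Here $j\in[J]$, and $A\subseteq\Sigma$ has at most one symbol of each label.
- If $v$ is a label, then for each role $v'$ a message $d_{v'}$ *displayed to* $v'$. It must be $0$, or $(j,a_j)$ for some non-blank entry $a_j$ of the word.

We say that entry $a_j$ *fits* if $v$ is a label and $a_j$ is a symbol with label $v$, or if $v$ is spare and $a_j$ is blank. The draft takes part in the following tests.

1. The tests $C(a_j)$ of layer $j$, for every non-blank $a_j$.
2. The whole seat of $v$, and the first $f\rho$ tests of the counter of $v$, where $f$ is the number of entries that fit.
3. If it has no proposal: the whole meter of $v$, and all tests of the channels $[v,\cdot]$.
4. If it proposes $(j,A)$: the tests $C(A)$ of layer $j$, and the first $\lfloor|C(A)|/\Lambda^2\rfloor$ tests of the meter of $v$. It also takes part in all tests of the channels $[v,\cdot]$, except that for each $a=(u,s)\in A$ this rule omits the tests $E(j,a)$ of channel $[v,u]$.
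5. If $v$ is a label: the tests $E(d_{v'})$ of channel $[v',v]$, for every role $v'$.

**Plain items.** There is one plain item for each $(u,s_1,\dots,s_J,z)\in[K]\times[2^b]^J\times[T]$. It has role $u$, word $((u,s_1),\dots,(u,s_J))$ and no proposal, and it displays $0$ to every role. It takes part in the same tests as the draft with these data, and also in the tests $F(z)$ of the register of $u$. In particular, it lies in every test owned by $u$.

A block has $(1-\xi-o(1))hp/k$ plain items. Its number of drafts is at most
$$(K+Q)\,(K2^b+1)^J\,\big(1+J(2^b+1)^K\big)\,(J+1)^{K+Q}=O\big(2^{(J+K)b}\big)=o(p/k).$$

### C.3 The whole design

A *district* consists of $G$ blocks and $\lceil hp/k\rceil$ further items, called *helpers*. Each helper takes part in exactly the tests owned by the spare roles of these $G$ blocks. The number of these tests is at most
$$4GQJ\rho=16Jb/h^3\le\theta. \tag{5}$$

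The design consists of as many disjoint districts as fit into $(1-\gamma)p$ items. All remaining items are left untested. A district has $O(p/k)=o(p)$ items, so the districts contain $(1-\gamma-o(1))p$ items in total. The number $M$ of blocks satisfies
$$M\le(1+o(1))\frac{(1-\gamma)k}{(1-\xi)h}\le\frac{2k}h .$$
Together with (4), this gives $n\le M(1+2\xi)hL\le(1+\epsilon)(1-\gamma)kL$, as required.

## D Proof of Theorem B.1

Call a block *good* if all of the following hold, and *bad* otherwise.

- **(G1)** None of its drafts is defective.
- **(G2)** It has between $1$ and $h$ defective plain items, and their labels are distinct.
- **(G3)** For every $j$, the set $A_j^*$ of the $j$-th symbols of these items is isolated.
- **(G4)** Its district has a defective helper.

Let $k^*$ be the number of defective items in good blocks. The next lemma is proved in Appendix E.

**Lemma D.1.** *A.a.s. there are at most $2k/h^5$ bad blocks, and $|k^*-(1-\gamma)k|\le5k/h^4$.*

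The rest of the argument is deterministic. Call $\sigma\in\Omega_{k'}$ *stuck* if $P(\tau)<P(\sigma)+w$ for all its neighbors $\tau$. Then replacing any item of $\sigma$ by any potentially defective item raises $P$ by less than $w$. (If the new item is already in $\sigma$, then $P$ does not rise at all.)

Fix a stuck state $\sigma$, and let
$$t=\min_{i\in\sigma}\big(P(\sigma)-P(\sigma\setminus\{i\})\big).$$
Swapping out an item that attains this minimum shows that
$$\text{every potentially defective item lies in fewer than }t+w\text{ unexplained tests.} \tag{6}$$
For a given block, let $r$ be its number of defective items and $r'$ its number of items in $\sigma$.

**Lemma D.2.** *(a) If $t\le\theta$, then $r'\ge r$ in every good block.*

*(b) If $t>\theta$, then $\sigma$ contains no helper and no untested item, and $r'\le Q$ in every block.*

*Proof.* (a) Suppose that $r'<r\le h$ in a good block. In at least $J-h$ of its layers, no item of $\sigma$ makes a proposal. In such a layer $j$, the positive tests are $C(A_j^*)$, and the explained tests are $C(A)\subseteq C(A_j^*)$ for a set $A$ of fewer than $r$ symbols. By (G3), at least $b/h$ tests of the layer are unexplained.

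Each of these tests contains a defective item of the block. So some defective item lies in at least
$$(J-h)b/h^2\ \ge\ \theta+b/h\ \ge\ t+w$$
unexplained tests, contradicting (6).

(b) Each item of $\sigma$ lies in more than $\theta$ tests that contain no other item of $\sigma$. This rules out untested items, and by (5) it rules out helpers. By (4) it also gives $r'\le Q$. ∎

The main step is the following.

**Proposition D.3.** *Consider a good block in which either (i) $r'=r$, or (ii) $r'>r$ and $t>\theta$. Then the items of $\sigma$ in the block are exactly its defective items. In particular, case (ii) cannot occur.*

*Proof.* Let $I$ be the set of labels of the defective items in the block, and let $a^*_{u,j}$ be the symbol of $A_j^*$ with label $u$. Because the block is good, the following hold.

- The positive tests of layer $j$ are exactly $C(A_j^*)$.
- Every test owned by a label in $I$, or by a spare role, is positive.
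- For $u\in I$, the tests $E(0)$ of every channel $[v,u]$ are positive.
- The seat of every label outside $I$ is negative.

Hence the role of a potentially defective item is in $I$ or is spare. By Lemma C.1(a), all symbols in its word and in its proposal have labels in $I$. The first three facts also show that every replacement item used below is potentially defective.

In each step we show that if the claim failed, one replacement would raise $P$ by at least $w$. We say that a role is *held* if some item of $\sigma$ in the block has it, and *vacant* otherwise.

**Step 1: every label in $I$ is held, and no role is held twice.**

To *reassign* an item to role $v$ means to replace it by the draft with role $v$, the same word and no proposal, which displays only $0$ if $v$ is a label. Apart from the old seat, this can lose only the old counter, the layer tests of the old proposal, and meter, channel and register tests. By (3), these losses total at most $2J\rho-w$.

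Suppose that $u\in I$ is vacant. Since $r'\ge r=|I|$, some item has a spare role or shares its role with another item. Reassign it to $u$. This gains the $4J\rho$ tests of the seat of $u$ and loses at most $2J\rho$ seat tests, so $P$ rises by at least $w$. Thus all of $I$ is held, which settles case (i).

In case (ii), suppose that two items share a role. By Lemma D.2(b), some spare role is vacant and $\sigma$ contains no helper. The seat of that role is therefore unexplained. Reassigning one of the two items to it gains $2J\rho$ seat tests and loses none, so again $P$ rises by at least $w$.

**Accounting for the remaining steps.** All further replacements preserve roles. A spare role can be held only in case (ii), where $\sigma$ has no helper. So if $v$ is held, then its holder is the only item of $\sigma$ in its seat, counter and meter. Moreover, only the holders of $v$ and $u$ can take part in channel $[v,u]$.

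Call channel $[v,u]$ *mismatched* if the holder of $v$ proposes some $(j,A)$, the set $A$ has a symbol $a$ with label $u$, and the holder of $u$ does not display $(j,a)$ to $v$. By (2), a mismatched channel has between $2w$ and $4w$ unexplained tests. Every other channel owned by a held role is fully explained.

If $v$ is vacant and $u\in I$, then channel $[v,u]$ is either fully explained by a helper or has exactly $4w$ explained tests, whatever the holder of $u$ displays. Such channels do not affect changes in $P$.

**Step 2: every proposal has the form $(j,A_j^*)$.**

Suppose that an item proposes $(j,A)$ with $A\ne A_j^*$. We have $|A|\le|I|$ and $C(A)\subseteq C(A_j^*)$. By (G3), $|C(A_j^*)|\ge|C(A)|+b/h$.

Change the proposal to $(j,A_j^*)$ and keep everything else. No layer test is lost. The meter gains at least $b/(h\Lambda^2)=h^9w$ tests, and the channels lose at most $4hw$. So $P$ rises by at least $w$.

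**Step 3: there are no proposals.**

Suppose first that some channel $[v,u]$ is mismatched. Replace the holder of $u$ by the following draft.

- It has the same role and the same proposal, if any.
- Its word has $a^*_{u,j}$ in every layer $j$ in which some item proposes, and is otherwise unchanged.
- It displays $(j,a^*_{u,j})$ to every role whose holder proposes in layer $j$, and $0$ to all other roles.

By Step 2, each layer in which the word changes is fully explained by a proposal, so no layer test is lost. The new entries fit, so the counter does not drop. No channel $[\cdot,u]$ remains mismatched, and no new mismatch appears. This gains at least $2w$ channel tests and loses at most $w$ register tests. Hence no channel is mismatched.

Now suppose that an item proposes $(j,A_j^*)$. As there is no mismatch, the holder of each $u\in I$ displays $(j,a^*_{u,j})$, and so has $a^*_{u,j}$ in its word. The words alone therefore explain layer $j$. Withdrawing the proposal loses nothing, and it gains at least $3h\Lambda w-m/\Lambda^2\ge h\Lambda w$ meter tests.

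**Step 4: the holder of each $u\in I$ has word $(a^*_{u,1},\dots,a^*_{u,J})$, and holders of spare roles have blank words.**

There are now no proposals. Suppose that we replace one item by a draft with the same role that proposes $(j,A_j^*)$, and that displays only $0$ if the role is a label. The total loss in meters, channels and registers is at most
$$3h\Lambda w+4hw+w\ \le\ \rho-w. \tag{7}$$

Suppose that entry $j$ of some item does not fit. Make such a replacement, and at the same time change this entry: to $a^*_{u,j}$ if the role is the label $u$, and to a blank if the role is spare. No layer test is lost, and the counter gains $\rho$ tests. By (7), $P$ rises by at least $w$. So all entries fit.

Thus the words of spare roles are blank, and the symbols held in layer $j$ form a set $A$ with exactly one symbol of each label in $I$. If $A\ne A_j^*$, then by (G3) the layer has at least $b/h\ge\rho$ unexplained tests. Any one item can gain all of them by keeping its word and proposing $(j,A_j^*)$. By (7), $P$ would rise by at least $w$. So $A=A_j^*$ for every $j$.

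**Step 5: conclusion.**

Let $z$ be the serial number of the defective item with label $u$. The positive tests of the register of $u$ are exactly $F(z)$. The sets $F(\cdot)$ are distinct and have equal size, so a plain item with label $u$ and another serial number is not potentially defective.

By Step 4, the holder of $u$ is therefore either the defective item or a draft with the same word. In the second case, replacing it by the defective item gains $w$ register tests and changes no other count. So it is the defective item.

Finally, a holder of a spare role has a blank word and no proposal, so it lies in at most $4J\rho\le\theta$ tests. But such an item can exist only in case (ii), where $t>\theta$. So there is none. ∎

*Proof of Theorem B.1.* Choose a constant $c\in(0,1-\gamma)$ with $c\le h^{-4}$ and $cL\le w$ for all large $p$. Assume the conclusion of Lemma D.1, and let $|k'-(1-\gamma)k|\le ck$. Then $|k'-k^*|\le6k/h^4$. It suffices to show that a stuck $\sigma\in\Omega_{k'}$ has at most $\delta k$ non-defective items.

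Let $U$ be the number of good blocks with $r'\ne r$. If $t\le\theta$, then every good block has $r'\ge r$ by Lemma D.2(a). Hence $U\le k'-k^*\le6k/h^4$.

If $t>\theta$, then every good block has $r'\le r$ by Proposition D.3. By Lemma D.2(b), at most $Q\cdot2k/h^5=8k/h^2$ items of $\sigma$ lie outside the good blocks. Hence
$$U\le k^*-(k'-8k/h^2)\le9k/h^2 .$$

By Proposition D.3, $\sigma$ contains all defective items of every good block with $r'=r$. So in both cases
$$|\sigma\cap\sigma^*|\ \ge\ k^*-hU\ \ge\ k'-10k/h .$$
Taking $h\ge10/\delta$ completes the proof. ∎

## E Proofs omitted from Appendices C and D

### E.1 Proof of Lemma C.1

This is the usual random coding argument, as in [7, 14]. Let $m_0=m-K$ and $x=2^{-1/h}$. Let $C(u,s)$ contain $u$, together with each element of $[m]\setminus[K]$ independently with probability $1-x$. Then (a) holds.

Fix $A^*$ with $1\le|A^*|\le h$, and fix $A\ne A^*$ with $|A|\le|A^*|$. Put $\ell=|A^*\setminus A|\ge1$ and $\ell'=|A\setminus A^*|\le\ell$. Each of the $m_0$ random coordinates lies in $C(A)\triangle C(A^*)$ independently, with probability
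$$q=x^{|A^*|}(1-x^{\ell'})+x^{|A|}(1-x^{\ell})\ \ge\ 1-\frac{x^{\ell'}+x^\ell}2 .$$
If $\ell'\ge1$, then $1-q\le x^{\ell'}$. If $\ell'=0$, then $1-q\le(1+x)/2\le1-\frac1{4h}\le x^{1/4}$. So $1-q\le x^\lambda$, where $\lambda=\max\{\ell',1/4\}$.

The number $b/h$ is an integer, and $(1+\xi)hb\le m_0\le2hb$. For $h$ large in terms of $\xi$, we get
$$\Pr\big[|C(A)\triangle C(A^*)|\le b/h\big]\le\binom{m_0}{b/h}x^{\lambda(m_0-b/h)}\le(2eh^2)^{b/h}\,2^{-\lambda(1+\xi-h^{-2})b}\le2^{-\lambda(1+\xi/2)b}.$$

There are at most $2^h(K2^b)^{\ell'}$ sets $A$ with a given $\ell'$. So $A^*$ fails to be isolated with probability at most $(h+1)(2K)^h\,2^{-\xi b/8}=o(1)$. Now average over the $s_u$ and sum over the at most $2^K$ sets $I$. The total is still $o(1)$, so some choice of $C$ satisfies (b). ∎

### E.2 Proof of Lemma D.1

Fix a block, and let $Y$ be its number of defective plain items. This variable is hypergeometric with mean $(1-\xi-o(1))h$, and the mean is at most $(1-\xi)h$. By the Chernoff bounds, $\Pr[Y=0]\le e^{-h/2}$, and $\Pr[Y\ge y]\le e^{-\xi^2y/2}$ for all $y\ge h$.

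We bound the remaining ways in which the block can be bad.

- There are $o(p/k)$ drafts, so (G1) fails with probability $o(1)$.
- Given any value $Y\le h$, two defective plain items share a label with probability at most $\binom h2/K\le1/(2h^4)$.
- Given that the labels are distinct and form the set $I$, the digits $s_j$ of these items are independent and uniform. By Lemma C.1(b), (G3) then fails with probability $J\cdot o(1)=o(1)$.
- Condition (G4) fails with probability at most $e^{-h}$.

So for large $h$ and $p$,
$$\Pr[\text{bad}]\le\tfrac23h^{-4},\qquad \mathbb E[Y\mathbf 1_{\text{bad}}]\le h\Pr[\text{bad}]+\mathbb E[Y\mathbf 1_{Y>h}]\le h^{-3}.$$
As $M\le2k/h$, the expected number of bad blocks is at most $\frac43k/h^5$. Plain items make up at least a fraction $1-2/G$ of each district, so
$$(1-\gamma)k\ \ge\ \mathbb E k^*\ \ge\ (1-\gamma-o(1))(1-2h^{-4})k-Mh^{-3}\ \ge\ (1-\gamma)k-4k/h^4-o(k).$$

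Exchanging one defective item with a non-defective one affects at most two districts. It therefore changes both $k^*$ and the number of bad blocks by at most the constant $2Gh$. Expose the $k$ defective items one at a time and apply Azuma's inequality. Since $k\to\infty$, both quantities are a.a.s. within $o(k)$ of their means. ∎

## F Proofs of the corollaries

### F.1 Proof of Corollary B.2

For (a), apply Theorem B.1 with $\gamma=0$ and $\epsilon=\delta=1/i$, and let $i\to\infty$ sufficiently slowly with $p$.

For (b), choose $\epsilon$ and $\delta<\gamma$ with $(1+\epsilon)(1-\gamma+\delta)\le(1+\eta)(1-\gamma)$. Apply Theorem B.1 with $\gamma-\delta$ in place of $\gamma$, and take $k'=\lceil(1-\gamma+\delta)k\rceil$. A local minimum has at most $\delta k\le\gamma k$ non-defective items. It therefore contains at least $(1-\gamma)k$ defective ones. ∎

### F.2 Proof of Corollary B.3

We may assume that $\phi(\ell)$ is finite. Start from a state that attains it, and make the swaps provided by Theorem B.1 until the overlap is at least $(1-\delta)k$. This process ends because $P\le n$. Each swap changes the overlap by at most one, so some later state on the path has overlap $\ell+1$. That state leaves at most $\phi(\ell)-cL$ positive tests unexplained. ∎

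### F.3 Proof of Corollary B.4

As in [11], we prove recovery without bounding the mixing time. Here a time-reversal argument suffices. By the Markov property, we may assume that $N\le p^4$.

Let $g=cL$. The assumptions give $\beta g\ge8\ln p$ and $n\le2kg/c$. Among the first $N$ steps, let $X_+$ count those that raise $P$ by at least $g$, and let $X_-$ count those that lower it by at least $g$.

Given the past, each step contributes to $X_-$ with probability at most $e^{-\beta g}$. So from any start, and for every integer $x\ge1$,
$$\Pr[X_-\ge x]\le(Ne^{-\beta g})^x\le e^{-\beta gx/2}.$$

The chain is reversible with respect to $\pi(\sigma)\propto e^{\beta P(\sigma)}$. Hence $X_+$ and $X_-$ have the same law when the chain starts from $\pi$. Every state has $\pi(\sigma_0)\ge p^{-k}e^{-\beta n}$, so
$$\Pr{}_{\sigma_0}[X_+\ge x]\le\frac{\Pr_\pi[X_-\ge x]}{\pi(\sigma_0)}\le\exp\Big(k\ln p+\beta n-\frac{\beta gx}2\Big)\le\exp\Big(-\frac{\beta g}2\Big(x-\frac{5k}c\Big)\Big).$$
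It follows that $\mathbb E_{\sigma_0}X_+\le5k/c+2\le6k/c$.

Whenever $|\sigma_s\setminus\sigma^*|>\delta k$, Theorem B.1 provides a neighbor that raises $P$ by at least $g$. The chain picks this neighbor with probability at least $1/(kp)$, and accepts it with probability at least $1/2$. The expected number of such times $s<N$ is therefore at most $2kp\,\mathbb E_{\sigma_0}X_+\le12k^2p/c$. ∎
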